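# On Preserving Integrity Constraints by Mapping Relational Databases to OWL Row by Row

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct mapping to OWL preserves a constraint if its output is consistent exactly when the database satisfies the constraint. Sequeda, Arenas and Miranker showed that monotone mappings can preserve primary keys but not foreign keys. We determine exactly what can be preserved. Our target is OWL 2 DL, formalized as $\mathcal{SROIQ}$ with string-valued data properties, and our constraints are generic: they compare values only for equality.

We prove that such a constraint is preserved by a monotone, generic, polynomial-time mapping if and only if it is closed under deleting rows and belongs to NEXPTIME. Without nominals, the class is EXPTIME. Moreover, no joins are needed. It suffices to copy each row into a fixed template of axioms, which may include class and property axioms. Adding one triple that records the number of rows removes the requirement of closure under deletion. This preserves every generic NEXPTIME constraint, foreign keys included. For generic constraints in NP, the row template can be chosen independently of the constraint. These row-by-row mappings are also information and query preserving.

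**Keywords:** Relational Databases, Direct Mapping, RDB2RDF, OWL, Integrity Constraints, Descriptive Complexity

## 1. Introduction

We ask which integrity constraints survive the translation of a relational database into RDF and OWL. A direct mapping carries out this translation automatically [2]. Sequeda, Arenas and Miranker [1] proposed four properties by which to judge such a mapping: information preservation, query preservation, monotonicity and semantics preservation. They achieved all four for primary keys, and proved that this is impossible for foreign keys. Their remedies were to let the mapping test the constraints and emit a contradiction on failure, or to extend OWL with an epistemic operator.

Their impossibility proof rests on one observation. An insertion can repair a foreign key, but additional triples cannot repair an inconsistent ontology. This leaves three questions. Is that the only obstacle? Can OWL check the constraints itself, instead of receiving a verdict from the mapping? And how much monotonicity must be given up to obtain foreign keys?

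We answer these questions for generic constraints and for OWL 2 DL with strings as the only datatype. First, computational complexity is the only other obstacle. A constraint is preserved by a monotone, generic, polynomial-time mapping if and only if it is closed under deletion and in NEXPTIME (Theorem 2). The bound is one exponential below the complexity of OWL 2 DL itself.

Second, OWL can do all of the checking. Every such constraint is preserved by a *row mapping*, which substitutes each row into a fixed list of axioms. It performs no join and never compares two values. Thus this very weak kind of mapping preserves as many constraints as all monotone, generic, polynomial-time mappings together.

Third, only one triple has to be retractable. A row mapping, together with a cardinality triple holding the number of rows, preserves any generic constraint in NEXPTIME (Theorem 3). This includes foreign keys and all constraints written in relational algebra, under the standard open-world semantics. For generic constraints in NP, one translation of the rows serves all constraints at once (Theorem 4).

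Two qualifications apply. Our rows produce class and property axioms as well as assertions. Also, the results concern expressive power: the ontologies have a linear number of axioms, but the models we construct are large. Section 6.4 shows that neither OWL 1 DL nor a fixed Datalog rule set could replace OWL 2 DL in Theorem 2.

## 2. Preliminaries

### 2.1 Relational databases

The domain $\mathbf D$ is the set of strings over a finite alphabet, and $\mathtt{NULL}\notin\mathbf D$. Schemas and instances are as in [1]. Fix a schema $\mathbf R$ of maximum arity $\nu$.

A *row* is a tuple $a=(a.0,a.1,\dots,a.\nu)$. Here $a.0\in\mathbf D$ is a relation name, and the other components are the attribute values, padded with $\mathtt{NULL}$. An instance $I$ is a finite set of rows, and $|I|$ is their number.

**Integrity constraints:** A *constraint* $\mathcal C$ is a set of instances, namely those that satisfy it.

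- It is *generic* if there is a finite set $K\subseteq\mathbf D$ of *constants* such that $\mathcal C$ is invariant under all permutations of $\mathbf D$ that fix $K$ pointwise. We always include the relation names in $K$, and permutations fix $\mathtt{NULL}$.
- It is *deletion-closed* if $J\subseteq I\in\mathcal C$ implies $J\in\mathcal C$.

The complexity of $\mathcal C$ is that of deciding $I\in\mathcal C$. Keys and foreign keys are generic and polynomial-time, and so is the condition that a relational algebra query has an empty answer. Keys are deletion-closed, whereas foreign keys in general are not.

### 2.2 RDF and OWL

By OWL we mean OWL 2 DL under the direct semantics, formalized as $\mathcal{SROIQ}$ [11] with data properties over strings. We omit other datatypes, key axioms and the universal property.

Classes are built from class names with the Boolean operations, $\exists r.C$, $\forall r.C$, ${\le}n\,r.C$, ${\ge}n\,r.C$, $\exists r.\mathit{Self}$ and *nominals* $\{o\}$. Here $r$ is an object property or its inverse, and $o$ is an individual. For a data property $f$ and a literal $v$, there are also the classes $\exists f.\{v\}$, ${\le}n\,f$ and ${\ge}n\,f$, which do not count as nominals. Distinct literals denote distinct strings, but individuals need not be distinct. We write $\forall p^n.C$ and $\exists p^n.C$ for $n$ nested restrictions. Numbers are counted in unary when measuring size.

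Axioms are class inclusions, assertions, disjointness axioms for object properties, and inclusions $s_1\circ\dots\circ s_n\sqsubseteq r$ of object properties. An *ontology* is a finite set of axioms that obeys the simplicity and regularity conditions of [11].

For distinct property names $s$ and $r$, write $s\to r$ if $s$ or $s^-$ occurs on the left of an inclusion whose right side is $r$. Regularity implies that $\to$ is acyclic. The *depth* of an ontology is the length of its longest $\to$-path. Consistency is N2EXPTIME-complete in general [13], but bounded depth saves an exponential. Appendix A derives the following from published results.

**Fact 1.** *For each $h$, consistency of ontologies of depth at most $h$ is in NEXPTIME. For nominal-free ontologies of depth at most $h$, it is in EXPTIME.*

We identify an ontology with its standard RDF graph [26], in which each axiom has its own blank nodes.

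## 3. Row Mappings: Definition and Properties

### 3.1 Direct mappings

Mappings form names by concatenation. A *term* is either a value used as a literal, or an expression $f[v_1,\dots,v_n]$ with $v_i\in\mathbf D\cup\{\mathtt{NULL}\}$. The symbol $f$ determines the arity, and whether the term is a class, an object or data property, an individual or a literal. Using a reserved character, we write distinct terms as distinct IRIs or strings. For a row $a$, the term $f[a]$ abbreviates $f[a.0,\dots,a.\nu]$.

**Definition 1 (Direct mapping).** A *direct mapping* over $\mathbf R$ is a total function $\mathcal M$ from instances to ontologies.

- It *preserves* $\mathcal C$ if, for every $I$, we have $I\in\mathcal C$ iff $\mathcal M(I)$ is consistent.
- It is *monotone* if $J\subseteq I$ implies $\mathcal M(J)\subseteq\mathcal M(I)$.
- It is *generic* if its terms use finitely many symbols, and $\mathcal M(\pi I)=\pi\mathcal M(I)$ for every permutation $\pi$ that fixes a certain finite set of constants.

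Preserving a set of keys and foreign keys is semantics preservation in the sense of [1]. The other two properties are also those of [1]. *Information preservation* means that $I$ can be computed from $\mathcal M(I)$. *Query preservation* means that each relational algebra query has an equivalent SPARQL query over the RDF graph $\mathcal M(I)$.

### 3.2 Row mappings

A *template* is a finite set of axioms in which attributes may take the place of values.

**Definition 2 (Row mapping).** A direct mapping is a *row mapping* if it has the form
$$\mathcal M(I)=O\cup\bigcup_{a\in I}T(a).$$
Here $O$ is a fixed set of axioms, and $T(a)$ results from substituting the values of $a$ into a template. The choice of template depends only on the relation of $a$ and on which of its attributes are null.

Row mappings are monotone, generic and computable in polynomial time. Each row contributes a bounded number of triples.

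**Example 1.** A university has tables `STUDENT(SID,NAME)`, `ENROLLED(SID,CID)` and `PREREQ(CID,PRE)`. Suppose that no course may be its own direct or indirect prerequisite. Let $O$ declare $\mathit{req}$ transitive, and map a row `PREREQ`$(u,v)$ without nulls to
$$\mathit{req}(\mathit{crs}[u],\mathit{crs}[v]),\qquad (\mathit{Is}[u]\sqcap\forall\mathit{req}.\neg\mathit{Is}[u])(\mathit{crs}[u]).$$
The result is consistent exactly when there is no cycle. ∎

Fix a data property $g$ and a class $Z$. For $j\ge0$, let $\theta_j$ be the axiom
$$({\ge}j\;g)\sqsubseteq Z .$$
In RDF, the number $j$ occurs in a single `owl:minCardinality` triple.

**Definition 3 (Counting row mapping).** A *counting row mapping* has the form $I\mapsto\mathcal M(I)\cup\{\theta_{|I|+m_0}\}$, where $\mathcal M$ is a row mapping and $m_0\geq 0$ is a constant.

## 4. The Row Mapping $\mathcal{RM}$

Fix a generic constraint $\mathcal C$ in NEXPTIME, with constants $K$. We construct a row mapping $\mathcal{RM}$ for it in two steps. Section 4.1 introduces *specifications*, whose rules may mention several rows at once. Section 4.2 expresses $\mathcal C$ as a specification. Section 4.3 turns any specification into axioms that mention one row each.

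### 4.1 Specifications

Variables range over rows. A *test* is an equation $x.i=y.i'$ or $x.i=v$, with $v\in K\cup\{\mathtt{NULL}\}$. In tests, $\mathtt{NULL}$ equals itself. We write $x=y$ for $\bigwedge_i x.i=y.i$.

A specification has finitely many *edge names* and *predicates*. The predicates include nullary $\mathit{Root}$ and $\mathit{Full}$ and unary $\mathit{In}$. A *formula* is a Boolean combination of tests and predicate atoms.

A *frame* over a nonempty instance $I$ consists of:

- a set of *worlds*, with a distinguished world $o$;
- a binary relation on worlds for each edge name;
- a relation $P_w\subseteq I^n$ for each world $w$ and each $n$-ary predicate $P$.

A specification is a finite set of rules of the following kinds, where $s$ is an edge name or its inverse.

1. A *local rule* $\varphi$ says that $\varphi$ holds at every world, for all rows of $I$.
2. A *transition rule* $r:\varphi$ may also contain primed atoms. It says that $\varphi$ holds for all rows and all $(w,w')\in r$. Unprimed atoms are read at $w$, and primed atoms at $w'$.
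3. An *existence rule* $\varphi(x)\Rightarrow\exists s\,\psi(x)$ says that, for each row $a$, every world satisfying $\varphi(a)$ has an $s$-successor satisfying $\psi(a)$.
4. A *uniqueness rule* ${\le}1\,s\,\psi(x)$ says that, for each row $a$, every world has at most one $s$-successor satisfying $\psi(a)$.
5. The *root rule* says that $\mathit{Root}$ holds at no world other than $o$.

A *$j$-solution* is a frame that obeys all the rules, in which $\mathit{Root}$ holds at $o$, and in which $\mathit{Full}$ holds at every world $w$ with $|\mathit{In}_w|\ge j$.

**Example 2.** The key of `STUDENT` prohibits two rows with the same identifier. This is the local rule $(x.0=\mathtt{STUDENT}\wedge y.0=\mathtt{STUDENT}\wedge x.1=y.1)\to x=y$. ∎

### 4.2 Translating a constraint into a specification

A rule cannot say that some row exists, and the rows are not ordered. We therefore let the frame generate every list of distinct rows, and evaluate $\mathcal C$ on each list that is long enough.

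**Storing lists:** We use the *list predicates* $\mathit{Root}$, $\mathit{In}$, $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$. A world *holds* a list $L$ of distinct rows if the last four are exactly the members, first element, last element and successor relation of $L$, and $\mathit{Root}$ is true iff $L$ is the empty list $\varepsilon$.

**Storing circuits:** For a list $L$ of $n\ge1$ rows, let $\mathrm{code}(L)$ record which tests hold among its members. By genericity, the code determines whether the set of these rows satisfies $\mathcal C$, and this can be decided in NEXPTIME.

Apply the tableau construction of succinct circuits [17, Chapter 20]. It gives an integer $\kappa\ge1$ and, for each nonempty $L$, a circuit with gates $0,\dots,N_L-1$, where $N_L=2^{\kappa n^\kappa}$. These circuits have the following properties.

- Each gate $c$ is an input, the constant 1, or the NAND of gates $\lambda(c),\rho(c)<c$. For the first two kinds, put $\lambda(c)=\rho(c)=0$. One gate is the output.
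- The kind of $c$, the numbers $\lambda(c)$ and $\rho(c)$, and whether $c$ is the output are computable in polynomial time from $\mathrm{code}(L)$ and $c$.
- The rows of $L$ satisfy $\mathcal C$ iff some assignment to the inputs makes the output true.
- If $\mathcal C$ is in EXPTIME, there are no inputs.

A *register* consists of $\kappa$ predicates of arity $\kappa$. At a world holding $L\neq\varepsilon$, its restriction to $L$, read in lexicographic order, is a number below $N_L$. We use the registers $\mathit{Adr},\mathit{Nxt},\mathit{Lft},\mathit{Rgt}$, and the nullary predicates $\mathit{Zero},\mathit{One},\mathit{Nand},\mathit{Out},\mathit{Val},\mathit{ValL},\mathit{ValR}$.

An *$(L,c)$-world* holds $L$ and has $\mathit{Adr}=c$. By convention, a world holding $\varepsilon$ is an $(\varepsilon,0)$-world. For $L\ne\varepsilon$, an $(L,c)$-world is *well formed* if:

- $\mathit{Nxt}=c+1\bmod N_L$, $\mathit{Lft}=\lambda(c)$ and $\mathit{Rgt}=\rho(c)$;
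- $\mathit{Zero}$ holds iff $c=0$;
- $\mathit{One}$, $\mathit{Nand}$ and $\mathit{Out}$ correctly describe gate $c$.

**Checking well-formedness:** We use the following form of Fagin's theorem.

**Fact 2 (Grädel [10]).** *On finite structures with a successor relation and constants for its first and last elements, every polynomial-time property is defined by a sentence $\exists\bar X\,\forall\bar x\,\varphi$ with $\varphi$ quantifier-free.*

One-element structures cause no difficulty, since there are finitely many and they can be described without quantifiers.

Well-formedness is a polynomial-time property of the structure induced on $L$ by the tests, the list predicates, the registers and the flags. Take the corresponding $\varphi$, add $\bar X$ as fresh predicates, and replace the two constants by variables $y,z$. This gives the local rule
$$\mathit{First}(y)\wedge\mathit{Last}(z)\wedge\textstyle\bigwedge_i\mathit{In}(x_i)\ \to\ \varphi. \tag{WF}$$
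At a world holding $L\ne\varepsilon$, some choice of $\bar X$ satisfies (WF) iff the world is well formed. At a world holding $\varepsilon$, the rule is vacuous.

**The rules:** The specification $S_{\mathcal C}$ has the edge names $\mathit{ext},\mathit{next},\mathit{left},\mathit{right}$ and the following rules.

**(R1)** The local rule $\mathit{Root}\to\mathit{Zero}\wedge\neg\mathit{In}(x)\wedge\neg\mathit{First}(x)\wedge\neg\mathit{Last}(x)\wedge\neg\mathit{Succ}(x,y)$.

**(R2)** The local rule (WF).

**(R3)** The rules $\mathit{Zero}\wedge\neg\mathit{In}(x)\Rightarrow\exists\mathit{ext}\,\mathit{Last}(x)$ and $\mathit{ext}:\mathit{Zero}\wedge\mathit{Zero}'\wedge\neg\mathit{Root}'$. In addition, a transition rule on $\mathit{ext}$ says that $\mathit{Last}'(z)$ implies
$$\begin{aligned}
\mathit{In}'(x)&\leftrightarrow\mathit{In}(x)\vee x=z, &
\mathit{First}'(x)&\leftrightarrow\mathit{First}(x)\vee(\mathit{Root}\wedge x=z),\\
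\mathit{Last}'(x)&\leftrightarrow x=z, &
\mathit{Succ}'(x,y)&\leftrightarrow\mathit{Succ}(x,y)\vee(\mathit{Last}(x)\wedge y=z).
\end{aligned}$$

**(R4)** For each pair $(r,X)$ among $(\mathit{next},\mathit{Nxt})$, $(\mathit{left},\mathit{Lft})$ and $(\mathit{right},\mathit{Rgt})$, the rule $\neg\mathit{Root}\Rightarrow\exists r\,\mathit{true}$. Transition rules on $r$ say that $P'(\bar x)\leftrightarrow P(\bar x)$ for each list predicate $P$, and that $\mathit{Adr}'(\bar x)\leftrightarrow X(\bar x)$ componentwise.

**(R5)** The rules $\mathit{left}:\mathit{ValL}\leftrightarrow\mathit{Val}'$ and $\mathit{right}:\mathit{ValR}\leftrightarrow\mathit{Val}'$, and the local rules
$$\mathit{One}\to\mathit{Val},\qquad \mathit{Nand}\to(\mathit{Val}\leftrightarrow\neg(\mathit{ValL}\wedge\mathit{ValR})),\qquad \mathit{Out}\wedge\mathit{Full}\to\mathit{Val}.$$

If the circuits have inputs, two copies of an input gate must not receive different values. The last group prevents this by making every gate unique. It is omitted when $\mathcal C$ is in EXPTIME.

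**(R6)** The root rule, and the rules ${\le}1\,\mathit{next}^-\,\mathit{true}$, ${\le}1\,\mathit{ext}\,\mathit{Last}(x)$ and $\mathit{Zero}\wedge\neg\mathit{Root}\Rightarrow\exists\mathit{ext}^-\,\mathit{true}$. In addition, a transition rule on $\mathit{ext}$ says that $\mathit{Last}'(z)$ implies $\mathit{Root}\leftrightarrow\mathit{First}'(z)$ and
$$\begin{aligned}
\mathit{In}(x)&\leftrightarrow\mathit{In}'(x)\wedge x\ne z, &
\mathit{First}(x)&\leftrightarrow\mathit{First}'(x)\wedge x\ne z,\\
\mathit{Last}(x)&\leftrightarrow\mathit{Succ}'(x,z), &
\mathit{Succ}(x,y)&\leftrightarrow\mathit{Succ}'(x,y)\wedge y\ne z.
\end{aligned}$$

**Lemma 1.** *For nonempty $I$ and $j\ge0$, the specification $S_{\mathcal C}$ has a $j$-solution over $I$ iff every nonempty $J\subseteq I$ with $|J|\ge j$ satisfies $\mathcal C$.*

### 4.3 Translating a specification into OWL

Let $S$ be any specification. Choose $d\ge1$ so that all arities are at most $d$ and all rules use variables among $x_1,\dots,x_d$. Put $\ell=2d$.

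Each row $a$ contributes a functional property $p[a]$. Every world thereby becomes the root of a tree, whose nodes at level $\ell$ correspond to the assignments of rows to $x_1,\dots,x_\ell$. We call these nodes *leaves*. A formula is stored as a class of leaves, and property chains connect the leaves that must agree.

Below, axioms that mention $a$ form the row template, and the others form the fixed part. The indices $k,k'$ range over $1,\dots,\ell$, and $i,i'$ over $0,\dots,\nu$, unless stated otherwise.

We introduce a class name $\langle\alpha\rangle$ for every test or atom $\alpha$ over $x_1,\dots,x_\ell$. The notation extends to formulas through the Boolean class constructors. For a formula $\varphi(x_1)$, put $\varphi^a=\exists p[a]^\ell.\langle\varphi\rangle$. The class $W$ represents the worlds, and each edge name is an object property.

**Generating assignments:**
$$\top\sqsubseteq{=}1\,p[a].\top,\qquad p[a]\sqsubseteq p,\qquad W\sqsubseteq\forall p^\ell.\mathit{Leaf},\tag{1}$$
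$$W\sqsubseteq\forall p^{k-1}.\forall p[a].\forall p^{\ell-k}.\mathit{At}_k[a].\tag{2}$$

**Connecting assignments:** Let $r^{(0)}=r$ for every edge name $r$, and let $q$ be a new name. For $s$ an edge name or $q$, and for $0\le n<\ell$, we add
$$p^-\circ p\sqsubseteq q^{(0)},\qquad p[a]^-\circ s^{(n)}\circ p[a]\sqsubseteq s^{(n+1)}.\tag{3}$$
The second axiom is the central one. If two elements are linked, it links their children for the same row. Iterating it matches whole tuples of rows, although each axiom mentions only one.

**Evaluating tests:** We use data properties $f_{k,i}$ and literals $\mathit{lit}[v]$:
$$\top\sqsubseteq{\le}1\,f_{k,i},\qquad \mathit{At}_k[a]\sqsubseteq\exists f_{k,i}.\{\mathit{lit}[a.i]\},\tag{4}$$
$$\begin{aligned}
\mathit{At}_{k'}[a]&\sqsubseteq\big(\langle x_k.i=x_{k'}.i'\rangle\leftrightarrow\exists f_{k,i}.\{\mathit{lit}[a.i']\}\big),\\
\mathit{Leaf}&\sqsubseteq\big(\langle x_k.i=v\rangle\leftrightarrow\exists f_{k,i}.\{\mathit{lit}[v]\}\big)\qquad(v\in K\cup\{\mathtt{NULL}\}).
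\end{aligned}\tag{5}$$

**Storing predicates:** For each predicate atom $\alpha$, and each $x_k$ that does not occur in it, we add
$$\langle\alpha\rangle\sqsubseteq\forall q^{(\ell-k)}.\langle\alpha\rangle.\tag{6}$$
For each $\alpha=P(x_{k_1},\dots,x_{k_n})$ with $k_1,\dots,k_n\le d$, we add
$$\mathit{Leaf}\sqsubseteq\Big\langle\textstyle\bigwedge_{t=1}^n x_{k_t}=x_{d+t}\ \to\ \big(\alpha\leftrightarrow P(x_{d+1},\dots,x_{d+n})\big)\Big\rangle.\tag{7}$$

**Translating rules:** Put each transition rule in conjunctive normal form. Write each clause as $\psi\vee\chi'$, where $\chi'$ collects the primed literals. Rules are then translated as follows.

| Rule | Axiom |
|---|---|
| local rule $\varphi$ | $\mathit{Leaf}\sqsubseteq\langle\varphi\rangle$ |
| clause $r:\psi\vee\chi'$ | $\mathit{Leaf}\sqsubseteq\langle\psi\rangle\sqcup\forall r^{(\ell)}.\langle\chi\rangle$ |
| $\varphi(x_1)\Rightarrow\exists s\,\psi(x_1)$ | $W\sqcap\varphi^a\sqsubseteq\exists s.(W\sqcap\psi^a)$ |
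| ${\le}1\,s\,\psi(x_1)$ | $W\sqsubseteq{\le}1\,s.(W\sqcap\psi^a)$ |
| root rule | $W\sqcap\exists p^\ell.\langle\mathit{Root}\rangle\sqsubseteq\{o\}$ |

**Starting and counting:** Finally, with a literal $\mathit{row}[a]$, we add
$$(W\sqcap\forall p^\ell.\langle\mathit{Root}\rangle)(o),\qquad W\sqcap\mathit{In}(x_1)^a\sqsubseteq\exists g.\{\mathit{row}[a]\},\qquad W\sqcap Z\sqsubseteq\forall p^\ell.\langle\mathit{Full}\rangle.\tag{8}$$

Call the resulting mapping $\mathcal M_S$. Its outputs are legal ontologies. Indeed, the relation $\to$ is acyclic, and no property occurs on both sides of a property inclusion. The only object properties in number restrictions are the $p[a]$, the edge names and their inverses, and these have no subproperties. The mapping is nominal-free unless $S$ contains the root rule.

**Lemma 2 (Join elimination).** *For every specification $S$, nonempty instance $I$ and $j\ge0$, the ontology $\mathcal M_S(I)\cup\{\theta_j\}$ is consistent iff $S$ has a $j$-solution over $I$.*

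### 4.4 Translating the data

The mapping $\mathcal{RM}$ extends $\mathcal M_{S_{\mathcal C}}$ in two ways. First, if the empty instance violates $\mathcal C$, we add $(\neg Z)(o')$ for a fresh individual $o'$.

Second, we add the usual data triples under fresh names. Each relation gets a class, and each attribute gets a data property with that class as its domain. A row $a$ gets an individual $\mathit{id}[a]$, its class assertion, and one data assertion for each non-null attribute. These are the triples of $\mathcal{DM}(\mathbf R,\emptyset,I)$ from [1], with IRIs instead of blank nodes.

## 5. Properties of $\mathcal{RM}$

### 5.1 Information and query preservation of $\mathcal{RM}$

**Proposition 1.** *The mapping $\mathcal{RM}$ is information preserving and query preserving on all instances, with or without an axiom $\theta_j$.*

The rows can be read off the data triples. For queries, we apply Theorem 2 of [1] with the empty set of constraints. The SPARQL queries built in its proof match only the data triples, apart from patterns that test whether the graph is nonempty. Our other triples therefore do not change their answers.

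### 5.2 Consistency of $\mathcal{RM}$

The next theorem is the source of all our positive results. Appendix B contains its proof, the proofs of both lemmas, and the proofs not given in Section 6.

**Theorem 1.** *Let $\mathcal C$ be a generic constraint in NEXPTIME. For every instance $I$ and every $j\ge0$,*
$$\mathcal{RM}(I)\cup\{\theta_j\}\text{ is consistent}\quad\text{iff}\quad\text{every }J\subseteq I\text{ with }|J|\ge j\text{ satisfies }\mathcal C.$$
*If $\mathcal C$ is in EXPTIME, then $\mathcal{RM}$ is nominal-free.*

**Example 3.** Let $\mathcal C$ be the foreign key from `ENROLLED[SID]` to `STUDENT[SID]`. Let $I$ contain one student and one enrollment of that student. With $\theta_2$, only $I$ itself is checked, so the ontology is consistent. Now remove the axioms of the student row and replace $\theta_2$ by $\theta_1$. The list consisting of the enrollment alone must now pass the check, so the ontology becomes inconsistent. The update did not consult the `ENROLLED` table. ∎

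## 6. Semantics Preservation of Direct Mappings

### 6.1 The constraints preserved by monotone mappings

**Theorem 2.** *For a generic constraint $\mathcal C$, the following are equivalent.*

1. *Some row mapping preserves $\mathcal C$ and is information and query preserving.*
2. *Some monotone, generic, polynomial-time direct mapping preserves $\mathcal C$.*
3. *$\mathcal C$ is deletion-closed and in NEXPTIME.*

*The equivalence also holds with nominal-free mappings in (1) and (2), and EXPTIME in (3).*

For (3)⇒(1), add $\theta_0$ to the fixed part of $\mathcal{RM}$, and apply Theorem 1 and Proposition 1. The implication (1)⇒(2) is immediate.

For (2)⇒(3), closure under deletion holds because a subset of a consistent ontology is consistent, as observed in [1]. The complexity bound follows from Fact 1 and the next lemma. The lemma explains why the full N2EXPTIME power of OWL is out of reach.

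**Lemma 3.** *For every monotone generic direct mapping $\mathcal M$, there is an $h$ such that every $\mathcal M(I)$ has depth at most $h$.*

### 6.2 A semantics preserving mapping with one retractable triple

**Theorem 3.** *A generic constraint is preserved by a counting row mapping iff it is in NEXPTIME. It is preserved by a nominal-free counting row mapping iff it is in EXPTIME. In both cases, the mapping can be chosen information and query preserving.*

For sufficiency, take $j=|I|$ in Theorem 1 and apply Proposition 1. For necessity, apply Lemma 3 to the underlying row mapping. The axiom $\theta_j$ does not affect the depth, so Fact 1 applies.

In particular, every set of primary and foreign keys has a nominal-free mapping that is information, query and semantics preserving, and monotone apart from one triple. Inserting or deleting a row adds or removes that row's triples and changes a counter by one.

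The triple cannot be dropped, by Theorem 2. Nor can the count be rounded. Suppose that $I\mapsto\mathcal M(I)\cup\Theta(|I|)$ preserves a foreign key between two different unary relations, with $\mathcal M$ monotone. For $1\le m<m'$, some violating instance with $m$ rows extends to a satisfying instance with $m'$ rows. Hence $\Theta(m)\ne\Theta(m')$.

### 6.3 One translation for many constraints

The template of $\mathcal{RM}$ depends on the constraint. Within NP this can be avoided, so the data can be published before its constraints are chosen.

**Theorem 4.** *For every schema, there is one row translation $T$, given by templates, with the following property. For each generic constraint $\mathcal C$ in NP, there are a finite set of axioms $O_{\mathcal C}$ and a number $m_0$ such that the mapping*
$$I\ \mapsto\ O_{\mathcal C}\cup\textstyle\bigcup_{a\in I}T(a)\cup\{\theta_{|I|+m_0}\}$$
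*preserves $\mathcal C$ and is information and query preserving. If $\mathcal C$ is deletion-closed, $\theta_0$ can be used in place of $\theta_{|I|+m_0}$.*

The proof applies Theorem 1 to a universal constraint. The program for $\mathcal C$ is supplied as finitely many extra rows, whose axioms go into $O_{\mathcal C}$.

A similar encoding handles constraints that inspect values, for instance by comparing or adding numbers. A row may then produce more than a bounded number of axioms.

**Proposition 2.** *Every deletion-closed constraint in NEXPTIME, generic or not, is preserved by a mapping $I\mapsto O\cup\bigcup_{a\in I}T(a)$ in which $T(a)$ is computable in polynomial time from $a$ alone.*

### 6.4 Limits of weaker languages

The two results below show that Theorem 2 needs an expressive target. The first applies to ontologies of any fixed depth, and to the logic $\mathcal{SHOIN}$ behind OWL 1 DL.

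**Proposition 3.** *Let $\mathcal L$ be a class of ontologies whose consistency problem is in NEXPTIME. Some generic, deletion-closed constraint in NEXPTIME is preserved by no row mapping with outputs in $\mathcal L$.*

The second concerns reasoners that apply a fixed set of rules to the triples, as is common for OWL 2 RL. Such a reasoner misses even a first-order constraint.

**Proposition 4.** *Let $\Pi$ be a Datalog program with inequality over the triples of a graph, with a nullary goal. There is a $k$ such that, for no row mapping $\mathcal M$, the program derives its goal on $\mathcal M(I)$ exactly when the binary relation in $I$ contains a $k$-clique.*

## 7. Concluding remarks

We have characterized the generic constraints that monotone, generic, polynomial-time mappings to OWL can preserve. They are the deletion-closed constraints in NEXPTIME, and row mappings already preserve all of them. With one triple for the number of rows, closure under deletion is no longer required.

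**Related Work:** The problem and the need for closure under deletion come from [1]. Other approaches to constraints change the target language or its semantics. They reinterpret OWL axioms as constraints [16, 23], extend RDFS with identification constraints [7], or use SHACL and shape schemas [24, 4]. A predicate can also be closed by enumerating its extension [22], which takes an axiom that grows with the data. Mappings that generate terminological axioms were studied for DL-Lite in [8].

When the ontology is fixed and the data contributes only assertions, consistency is in NP [19]. The expressive power of fixed ontologies is analyzed in [3]. Lukumbuzya, Ortiz and Šimkus [15] capture coNP using closed predicates and further extensions of the logic. Nominal schemas add variables to axioms and usually raise the complexity by an exponential [14]. Lemma 2 obtains axioms with several row variables inside standard OWL.

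The closest capture theorems concern existential rules. These express all recursively enumerable homomorphism-closed queries [20], and their chase-terminating fragment expresses the decidable ones [5]. Gottlob, Rudolph and Šimkus [9] capture EXPTIME with weakly guarded rules and stratified negation. The idea of generating lists inside the model, in place of a given order, comes from this line of work. Those languages have joins of unbounded width in their rules, which neither OWL axioms nor row mappings provide.

We also borrow from lower-bound proofs. Forcing uniqueness with a nominal and inverse functionality follows Tobies [25]. Synchronizing structures through nested property chains is in the spirit of Kazakov [13]. The substitution device in (6) and (7) is the usual one from cylindric algebra.

**Future Work:** We have not determined the exact power of row mappings into OWL 1 DL or into the tractable profiles. Nor have we evaluated our ontologies with existing reasoners. For common constraints, small special-purpose templates like that of Example 1 should be preferable to the general construction.

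## Appendix A. Ontologies of Bounded Depth

We derive Fact 1. The first step removes data properties.

Relativize all class inclusions to a new, nonempty class $\mathit{Obj}$ that contains all individuals and is closed under all object properties and their inverses. Turn the data properties into object properties with a common superproperty $u$. For each literal $v$ in the ontology, introduce a class $L_v$. Make these classes pairwise disjoint, and add $\mathit{Obj}\sqsubseteq{\le}1\,u.L_v$. Replace $\exists f.\{v\}$ by $\exists f.L_v$, and treat data assertions likewise.

A model of the original ontology gives a model of the new one, by adding the strings as elements. Conversely, take a countable model of the new ontology and restrict it to $\mathit{Obj}$. For each element, map its $u$-successors injectively to strings, sending an $L_v$-successor to $v$ and the others to strings that do not occur in the ontology. This gives a model of the original ontology. The translation is polynomial, adds no nominals, and increases the depth by at most one.

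Next, the chains that imply a property $r$ are recognized by a finite automaton [12, 11]. It is obtained from an automaton of linear size by substituting, for its transitions, the automata of the properties $s$ with $s\to r$. For an ontology of size $n$ and depth $h$, its size is therefore $n^{O(h+1)}$.

Given these automata, property chains can be eliminated in polynomial time, preserving consistency and adding no nominals [13]. The result translates into two-variable logic with counting, whose satisfiability problem is in NEXPTIME [18]. Without nominals it is a $\mathcal{ZIQ}$ knowledge base, whose satisfiability problem is in EXPTIME [6]. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

First, assume that every nonempty $J\subseteq I$ with $|J|\ge j$ satisfies $\mathcal C$. We build a $j$-solution.

The worlds are $o=(\varepsilon,0)$ and the pairs $(L,c)$, where $L$ is a nonempty list of distinct rows of $I$ and $c<N_L$. Make $(L,c)$ a well-formed $(L,c)$-world whose registers contain only tuples over $L$. Choose the auxiliary predicates so that (WF) holds. The edges are
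$$(L,0)\xrightarrow{\mathit{ext}}(La,0)\quad\text{for }a\in I\text{ not in }L,$$
and, for $L\ne\varepsilon$,
$$(L,c)\xrightarrow{\mathit{next}}(L,c+1\bmod N_L),\qquad (L,c)\xrightarrow{\mathit{left}}(L,\lambda(c)),\qquad (L,c)\xrightarrow{\mathit{right}}(L,\rho(c)).$$

Let $\mathit{Full}$ hold exactly at the worlds whose list has length at least $j$. At $o$, the predicates $\mathit{Root}$ and $\mathit{Zero}$ hold, and all predicates other than these and $\mathit{Full}$ are false or empty.

For each nonempty $L$, choose an assignment to the inputs of its circuit. If $L$ has length at least $j$, choose one that makes the output true. At $(L,c)$, let $\mathit{Val}$, $\mathit{ValL}$ and $\mathit{ValR}$ be the values of the gates $c$, $\lambda(c)$ and $\rho(c)$.

Rules (R1), (R2), (R4) and (R5) hold by construction. The equivalences in (R3) and (R6) describe appending and removing the last row of a list, so they hold along $\mathit{ext}$. The remaining rules hold because $\mathit{ext}$ is the tree of lists and $\mathit{next}$ permutes the worlds of each nonempty list.

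Second, take any $j$-solution. By (R1), every $\mathit{Root}$ world holds $\varepsilon$ and satisfies $\mathit{Zero}$. By (R2), every world holding a nonempty list is well formed. We proceed in three steps.

**Step 1: an $(L,c)$-world exists for every $L$ and $c$.** By (R4), an $(L,c)$-world with $L\ne\varepsilon$ has successors along $\mathit{next}$, $\mathit{left}$ and $\mathit{right}$. All such successors hold $L$, and their addresses are $c+1\bmod N_L$, $\lambda(c)$ and $\rho(c)$, respectively. So it suffices to find an $(L,0)$-world.

We use induction on $L$, starting with $o$. Let $a$ be a row not in $L$. By (R3), an $(L,0)$-world has an $\mathit{ext}$-successor satisfying $\mathit{Last}(a)$. Taking $z=a$ in (R3) shows that this successor holds $La$. It satisfies $\mathit{Zero}$, so it is an $(La,0)$-world.

**Step 2: for $L\ne\varepsilon$, all $(L,c)$-worlds agree on $\mathit{Val}$.** If $\mathcal C$ is in EXPTIME, there are no inputs, and we use induction on $c$. A constant gate has $\mathit{Val}$ true. At a NAND gate, (R5) determines $\mathit{Val}$ from worlds with the smaller addresses $\lambda(c)$ and $\rho(c)$.

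Otherwise (R6) is present, and we show that the $(L,c)$-world is unique. We begin with $c=0$, by induction on $L$. For $\varepsilon$, this is the root rule.

Let $w_1$ and $w_2$ be $(La,0)$-worlds. By (R6), each has an $\mathit{ext}$-predecessor. Taking $z=a$ in (R6) shows that these predecessors hold $L$, and they satisfy $\mathit{Zero}$ by (R3). So both are the unique $(L,0)$-world. The rule ${\le}1\,\mathit{ext}\,\mathit{Last}(x)$ now gives $w_1=w_2$.

We continue with $c=N_L-1,\dots,1$, in this order. Two $(L,c)$-worlds have $\mathit{next}$-successors with address $c+1\bmod N_L$, and these are already known to coincide. The rule ${\le}1\,\mathit{next}^-\,\mathit{true}$ makes the two worlds equal.

**Step 3: long lists satisfy $\mathcal C$.** Let $J\subseteq I$ be nonempty with $|J|\ge j$, and let $L$ enumerate $J$. By Steps 1 and 2, $\mathit{Val}$ assigns one value to each gate of the circuit for $L$. By (R5), these values form a correct evaluation of the circuit. Every world holding $L$ satisfies $\mathit{Full}$, so the output is true. Hence $J\in\mathcal C$. ∎

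### B.2 Proof of Lemma 2

**From a solution to a model.** The domain consists of the pairs $(w,\bar a)$, where $w$ is a world and $\bar a$ is any finite sequence of rows of $I$. Identify $w$ with $(w,\varepsilon)$. Let $W$ be the set of these elements, and interpret the individual $o$ as the world $o$. Interpret the object properties as follows.

- $p[a]$ sends $(w,\bar a)$ to $(w,\bar a a)$, and $p$ is the union of the $p[a]$.
- For an edge name $r$, the property $r^{(n)}$ links $(w,\bar a)$ to $(w',\bar a)$ whenever $(w,w')\in r$ and $\bar a$ has length $n$.
- $q^{(n)}$ links $(w,\bar u\,a\,\bar v)$ to $(w,\bar u\,b\,\bar v)$ for all rows $a,b$, whenever $\bar v$ has length $n$.

The class $\mathit{Leaf}$ consists of the pairs $(w,a_1\cdots a_\ell)$. Such a leaf belongs to $\mathit{At}_k[a_k]$ and has the single $f_{k,i}$-value $\mathit{lit}[a_k.i]$. It belongs to $\langle\alpha\rangle$ iff $\alpha$ is true at $w$ under the assignment $x_k\mapsto a_k$. These classes and data properties are otherwise empty.

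The $g$-values of a world $w$ are the literals $\mathit{row}[a]$ with $a\in\mathit{In}_w$, and other elements have none. Let $Z$ be the set of elements with at least $j$ such values.

Axioms (1)–(5) and $\theta_j$ hold by these definitions. From a leaf, $q^{(\ell-k)}$ changes at most the $k$-th row, which gives (6). Axiom (7) translates a valid formula.

From a leaf $(w,\bar a)$, the property $r^{(\ell)}$ reaches exactly the leaves $(w',\bar a)$ with $(w,w')\in r$. Also, a world belongs to $\varphi^a$ iff it satisfies $\varphi(a)$. Hence the translated rules hold because the rules do. Finally, (8) holds because the frame is a $j$-solution.

**From a model to a solution.** Take any model. By (1), each $p[a]$ is a total function. Write $w\cdot\bar a$ for the element reached from $w$ by following $p[a_1],p[a_2],\dots$ in order. We do not assume that these elements are distinct.

For $w\in W$ and $\bar a\in I^\ell$, axioms (1) and (2) place $w\cdot\bar a$ in $\mathit{Leaf}$ and in each $\mathit{At}_k[a_k]$. We make three observations.

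*(a) Tests are evaluated correctly.* By (4), the only $f_{k,i}$-value of $w\cdot\bar a$ is $\mathit{lit}[a_k.i]$. Distinct literals denote distinct strings. So (5) shows that $w\cdot\bar a$ is in the class of a test iff the test is true of $\bar a$.

*(b) Corresponding leaves are linked.* By (3) and induction on $n$, if $(u,u')\in s^{(0)}$ and $\bar b\in I^n$ with $n\le\ell$, then $(u\cdot\bar b,u'\cdot\bar b)\in s^{(n)}$. In particular, $(w,w')\in r$ implies $(w\cdot\bar a,w'\cdot\bar a)\in r^{(\ell)}$. Moreover, any two children of one element are linked by $q^{(0)}$. Hence, if $\bar a,\bar b\in I^\ell$ differ only at position $k$, then $q^{(\ell-k)}$ links $w\cdot\bar a$ and $w\cdot\bar b$ in both directions.

*(c) Atoms depend only on their own variables.* Let $\alpha$ be a predicate atom. By (b) and (6), membership of $w\cdot\bar a$ in $\langle\alpha\rangle$ is unaffected by changing positions whose variables do not occur in $\alpha$.

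Define a frame whose worlds are the elements of $W$. Its distinguished world is the interpretation of $o$, and its edges are those of the model restricted to $W$. Put $(b_1,\dots,b_n)\in P_w$ iff
$$w\cdot\bar a\in\langle P(x_{d+1},\dots,x_{d+n})\rangle\quad\text{for a tuple }\bar a\in I^\ell\text{ with }a_{d+t}=b_t\text{ for }1\le t\le n.$$
By (c), the choice of $\bar a$ does not matter.

We claim that, for every formula $\varphi$ over $x_1,\dots,x_d$,
$$w\cdot\bar a\in\langle\varphi\rangle\quad\text{iff}\quad\varphi\text{ holds at }w\text{ under }x_k\mapsto a_k.\tag{$*$}$$
For tests, this is (a). For $\alpha=P(x_{k_1},\dots,x_{k_n})$, let $\bar b$ result from $\bar a$ by setting $b_{d+t}=a_{k_t}$ for $1\le t\le n$. By (c), $w\cdot\bar a\in\langle\alpha\rangle$ iff $w\cdot\bar b\in\langle\alpha\rangle$. By (a) and (7), this holds iff $w\cdot\bar b\in\langle P(x_{d+1},\dots,x_{d+n})\rangle$. By definition, that means $(a_{k_1},\dots,a_{k_n})\in P_w$. Boolean combinations follow, which proves $(*)$.

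The local rules and the root rule now follow from $(*)$ and their translations. The transition rules follow from $(*)$ and (b). Since $p[a]$ is a function, $(*)$ also shows that $w\in\varphi^a$ iff $w$ satisfies $\varphi(a)$. This gives the existence and uniqueness rules.

By (8), $\mathit{Root}$ holds at $o$. If $|\mathit{In}_w|\ge j$, then (8) gives $w$ at least $j$ distinct $g$-values. So $w\in Z$ by $\theta_j$, and $\mathit{Full}$ holds at $w$ by (8). The frame is a $j$-solution. ∎

### B.3 Proof of Theorem 1

The data triples of Section 4.4 do not affect consistency. In any model of the other axioms, we can interpret all $\mathit{id}[a]$ as one element, put it in the new classes, and give it all the asserted values.

Suppose that $j=0$ and $\emptyset\notin\mathcal C$. Then $\theta_0$ contradicts $(\neg Z)(o')$, so both sides of the equivalence are false. In all other cases the empty subinstance imposes no condition, and $(\neg Z)(o')$ can be present only if $j\ge1$.

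If $I$ is nonempty, the equivalence follows from Lemmas 1 and 2. To satisfy the extra assertion, interpret $o'$ as a leaf of the model built in B.2. A leaf has no $g$-values, so it lies outside $Z$ when $j\ge1$.

If $I$ is empty, the right side is true. A model has a single element, which belongs to $W$, and belongs to $Z$ iff $j=0$. All other classes and all properties are empty.

Finally, if $\mathcal C$ is in EXPTIME, then (R6) is omitted and no nominal occurs. ∎

### B.4 Proof of Lemma 3

Let $K$ be the set of constants of $\mathcal M$. Given $I$, let $V$ be the set of its non-null values outside $K$. Let $I^*$ contain all rows over $V\cup K\cup\{\mathtt{NULL}\}$. By monotonicity, it suffices to bound the depth of $\mathcal M(I^*)$.

Every argument of a term in $\mathcal M(I^*)$ lies in $V\cup K\cup\{\mathtt{NULL}\}$. Otherwise, by genericity, that argument could be exchanged for infinitely many fresh values, and $\mathcal M(I^*)$ would be infinite.

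Every permutation $\pi$ of $V$ fixes $I^*$. It therefore fixes $\mathcal M(I^*)$ and preserves $\to$. Suppose that a nonempty $\to$-path leads from a property $s$ to $\pi s$. Applying $\pi$ repeatedly gives paths
$$s\to^+\pi s\to^+\pi^2s\to^+\cdots.$$
Since $\pi$ has finite order, they form a cycle, which contradicts regularity. Hence a $\to$-path meets each orbit at most once.

The orbit of a term is determined by its symbol, by the constants and nulls among its arguments, and by the equalities among its other arguments. So the number of orbits is bounded independently of $I$. ∎

### B.5 Proof of Theorem 4

Let $B_0$ and $B_1$ be two new binary relations. A *spelling* of a nonempty binary word $e=e_1\cdots e_n$ is a set of rows
$$\{B_{e_i}(v_{i-1},v_i)\mid 1\le i\le n\},$$
where $v_0=v_n=\mathtt{NULL}$, and the *inner values* $v_1,\dots,v_{n-1}$ are distinct and non-null. A spelling determines its word, and none of its proper subsets is a spelling.

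Fix a universal nondeterministic machine that has polynomial overhead and allows programs to be padded. Define a constraint $\mathcal U$ over $\mathbf R\cup\{B_0,B_1\}$ as follows. An instance $J$ violates $\mathcal U$ iff both of these conditions hold:

- its $B$-rows form a spelling of some word $e$;
- for some list $L$ enumerating $J$, the universal machine has no accepting run of at most $2^{|J|}$ steps on $(e,\mathrm{code}(L))$.

Codes here use only the relation names as constants. The constraint $\mathcal U$ is generic. It is in NEXPTIME, since we can guess one run for each of the $|J|!$ lists. Let $O$ and $T$ be the fixed part and the row translation of the mapping $\mathcal{RM}$ for $\mathcal U$. They depend only on $\mathbf R$.

Let $\mathcal C$ be a generic constraint in NP, with constants $K$. We will use a spelling whose first $|K|$ inner values list $K$ in a fixed order. Let $e$ be the following program. Given a code, it follows the spelling to identify those values. It then reconstructs the $\mathbf R$-rows up to a permutation fixing $K$, and runs the NP algorithm for $\mathcal C$.

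On an instance with $n\ge|e|$ rows, the simulation takes at most $t(n)$ steps, for a polynomial $t$ that does not depend on the padding. Pad $e$ so that $|e|>|K|$ and $t(n)\le2^n$ for all $n\ge|e|$. Let $E$ be a spelling of $e$ of the form just described. Then, for every instance $J$ of $\mathbf R$,
$$J\cup E\in\mathcal U\quad\text{iff}\quad J\in\mathcal C.$$

Put $O_{\mathcal C}=O\cup\bigcup_{a\in E}T(a)$ and $m_0=|E|$. Theorem 1, applied to $I\cup E$ with $j=|I|+m_0$, gives the first claim.

For $j=0$, note that every subset of $I\cup E$ that omits a row of $E$ satisfies $\mathcal U$. So the ontology is consistent iff all subinstances of $I$ satisfy $\mathcal C$. For deletion-closed $\mathcal C$, this means $I\in\mathcal C$.

Information and query preservation follow from Proposition 1. ∎

### B.6 Proof of Proposition 2

Encode rows injectively as nonempty binary words. Let $E(a)$ be the spelling of the encoding of $a$ whose $i$-th inner value is a string coding the pair $(a,i)$.

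Define a constraint $\mathcal C^\circ$ over $\{B_0,B_1\}$. An instance violates $\mathcal C^\circ$ iff it is a union of spellings with disjoint inner values, one for each row of some instance that violates $\mathcal C$. Such a decomposition is unique and can be found in polynomial time. So $\mathcal C^\circ$ is generic and in NEXPTIME.

The only spellings contained in $\bigcup_{a\in I}E(a)$ are the sets $E(a)$. Hence all subsets of this union satisfy $\mathcal C^\circ$ iff all subinstances of $I$ satisfy $\mathcal C$, that is, iff $I\in\mathcal C$. Apply Theorem 1 to $\mathcal C^\circ$ with $j=0$, and let $T(a)$ collect the axioms of the rows of $E(a)$. ∎

### B.7 Proof of Proposition 3

Choose $c\ge1$ such that consistency in $\mathcal L$ is in $\mathrm{NTIME}(2^{n^c})$. By the nondeterministic time hierarchy theorem [21], some binary language $A$ is in NEXPTIME but not in $\mathrm{NTIME}(2^{n^{2c+1}})$.

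Let $\mathcal C$ say that every spelling contained in the instance spells a word of $A$. This constraint is generic, deletion-closed and in NEXPTIME. A spelling of $e$ satisfies it iff $e\in A$.

A word of length $n$ has a spelling whose values have length $O(\log n)$. Any row mapping turns this spelling into an ontology of size $O(n\log n)$. So a row mapping into $\mathcal L$ that preserved $\mathcal C$ would place $A$ in $\mathrm{NTIME}(2^{n^{2c+1}})$, a contradiction. ∎

### B.8 Proof of Proposition 4

Let each rule of $\Pi$ have at most $m\ge1$ variables, and put $k=2m+1$. Let $\mathcal M$ be a row mapping. Choose distinct values $v_1,\dots,v_k$ that occur neither in the definition of $\mathcal M$ nor in the constants of $\Pi$.

Let $I_n$ consist of all pairs of distinct values among $v_1,\dots,v_n$. Name each blank node by its place in a template and by the row that produced it. Then each term of $\mathcal M(I_k)$ involves at most two of the $v_i$.

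We claim the following. Suppose that a fact $F$ is derived from $\mathcal M(I_k)$, and that $\pi$ maps the $v_i$ occurring in $F$ injectively into $\{v_1,\dots,v_{k-1}\}$. Then $\pi F$ is derived from $\mathcal M(I_{k-1})$.

The proof is by induction on the derivation. A triple of the fixed part is unchanged by $\pi$. For a triple produced by a row, extend $\pi$ injectively to both values of that row. The image row belongs to $I_{k-1}$ and produces $\pi F$.

A rule application involves at most $2m=k-1$ of the $v_i$, so $\pi$ extends injectively to all of them. The extension preserves inequalities and fixes the constants of $\Pi$. By induction, it sends the premises to facts derived from $\mathcal M(I_{k-1})$. The same rule therefore derives $\pi F$.

Thus, if $\Pi$ derives its goal on $\mathcal M(I_k)$, it also derives it on $\mathcal M(I_{k-1})$. But $I_k$ contains a $k$-clique and $I_{k-1}$ does not. ∎
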